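# Large Deviations for the Local U–statistic Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the Frees kernel estimator of the density of $g(X_1,\dots,X_m)$ obeys Sanov's theorem in the $L_1$ norm, which the ordinary kernel density estimator does not. For measurable $g$ with a density, and bandwidths $h_n\to0$, we find the necessary and sufficient condition for $L_1$ consistency and show that it already forces upper and lower bounds of Sanov type. For nonnegative kernels these give the exact exponential rate of the $L_1$ error at all but countably many levels. The large deviation principle, with a good rate function, holds if and only if in addition the images of the entropy balls are relatively compact. Suppose that $m\ge2$, that $g$ is real analytic, and that the observations have a density, as does $g$ given any one of them. Then the two conditions say that $n^\kappa h_n\to\infty$, for an explicit $\kappa\in[2,m]$, and that no nonconstant analytic function of $g$ is locally a sum of functions of single variables. In this setting the principle holds for Euclidean distances in dimension at least two exactly when $n^2h_n\to\infty$, and it never holds for sums.

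*Short title:* Local U–statistic process LDP
*AMS Subject Classifications:* 60F10, 60B12, 62G07.
*Keywords:* U–statistics, Sanov's theorem, kernel density estimation, decoupling

## 1 Introduction and statements of results

Let $X,X_i$, $i\in\mathbf N$, be i.i.d. with law $P$ on a standard Borel space $S$, and let $g:S^m\to\mathbf R^d$ be measurable. Write $\mathbf X=(X_1,\dots,X_m)$ and $\mathbf X_{\mathbf i}=(X_{i_1},\dots,X_{i_m})$. Let $I_n^m$ be the set of $m$-tuples of distinct elements of $[n]=\{1,\dots,n\}$. To estimate the density of $g(\mathbf X)$, Frees (1994) introduced the *local U–statistic*

$$U_{n,h}(t)=\frac1{|I_n^m|}\sum_{\mathbf i\in I_n^m}K_h\big(t-g(\mathbf X_{\mathbf i})\big),\qquad K_h(\cdot)=h^{-1}K(\cdot\,h^{-1/d}).$$

We set $U_n=U_{n,h_n}$. For $m=1$ this is a kernel density estimator. Giné and Mason (2007a, 2007b) found that for $m\geq2$ it behaves instead like a mean of i.i.d. random vectors. Their basic hypothesis is

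(CD) for each $i\in[m]$, given $X_i=x$, the variable $g(\mathbf X)$ has a jointly measurable Lebesgue density $f_i(t,x)$.

Under (CD) and further conditions, $\sqrt n(U_n-EU_n)$ satisfies the central limit theorem and the compact law of the iterated logarithm [LIL] in $L_p(\mathbf R^d)$. Means of bounded i.i.d. random vectors obey a third limit theorem, the large deviation principle [LDP]. Our question is whether passing from $m=1$ to $m\ge2$ restores this one as well.

**Definition 1** *The sequence $U_n$ satisfies the LDP in $L_1=L_1(\mathbf R^d)$ if there is a function $\mathcal I:L_1\to[0,\infty]$, with norm-compact level sets, such that for all Borel sets $A$,*

$$-\inf_{A^\circ}\mathcal I\le\liminf_n\frac1n\log\Pr\{U_n\in A\}\le\limsup_n\frac1n\log\Pr\{U_n\in A\}\le-\inf_{\overline A}\mathcal I .$$

*Random variables $Z_n\ge0$ are called negligible if $n^{-1}\log\Pr\{Z_n>\varepsilon\}\to-\infty$ for every $\varepsilon>0$.*

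The case $m=1$ is well understood. Devroye (1983) proved that consistency in $L_1$ is equivalent to exponential convergence, and to $h_n\to0$, $nh_n\to\infty$. Louani (2000) found the exponent. Lei, Wu and Xie (2003) proved large deviation bounds for the estimator itself and showed that the LDP fails in norm.

For U–statistics, Eichelsbacher and Schmock (2002) proved the LDP for a fixed Banach-valued kernel, and Serfling and Wang (2000) treated U–processes. See Bhattacharya, Deb and Mukherjee (2022) for weighted real-valued statistics. These results do not cover the kernels $K_{h_n}(\cdot-g)$, which have no limit in $L_1$. Nor does the linearization of Giné and Mason help, since at speed $n$ all the terms of the Hoeffding decomposition contribute. We know of no earlier LDP in norm for $U_n$ when $m\ge2$.

The answer has two parts. Large deviations of $U_n$ are always explained by a change of the law $P$, down to the smallest bandwidths for which $U_n$ is consistent. Whether this results in an LDP depends on the structure of $g$.

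### 1.1 Main results

Throughout we assume:

(D) $g(\mathbf X)$ has a Lebesgue density $f_g$;

(KI) $K\in L_1$ and $\int K=1$;

(H) $h_n>0$ and $h_n\to0$.

For a probability measure $Q\ll P$, let $f_Q$ be the density of $g$ under $Q^m$, and let $D(Q\|P)$ be the relative entropy. Put

$$\mathcal H_L=\{f_Q:D(Q\|P)\le L\},\qquad \Lambda(\varepsilon)=\inf\{D(Q\|P):\|f_Q-f_g\|_1>\varepsilon\}.$$

Tile $\mathbf R^d$ by the *cells* $h^{1/d}(z+[0,1)^d)$, $z\in\mathbf Z^d$. For $J\subset[m]$ and $x\in S^m$, let $p_{J,h}(x)$ be the probability that $g$ stays in the cell of $g(x)$ when $x_J=(x_j)_{j\in J}$ is kept and the other coordinates are redrawn from $P$. In particular $p_{[m],h}=1$. Our bandwidth condition is

(B) for every nonempty $J\subset[m]$, $\ p_{J,h_n}(\mathbf X)/(n^{|J|}h_n)\to0$ in probability.

It implies $n^mh_n\to\infty$, and it follows from $nh_n\to\infty$. Under (CD) it follows from $n^2h_n\to\infty$; see Subsection 3.3.

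**Theorem 1** *The following are equivalent:*

*a) $\|U_n-f_g\|_1\to0$ in probability;*

*b) for every $\varepsilon>0$, $\Pr\{\|U_n-f_g\|_1>\varepsilon\}\to0$ exponentially fast;*

*c) condition (B).*

*When they hold we have, for all $L,\varepsilon>0$ and $Q\ll P$,*

$$\limsup_n\frac1n\log\Pr\{\operatorname{dist}(U_n,K_{h_n}*\mathcal H_L)>\varepsilon\}\le-L,\tag{1.1}$$

$$\liminf_n\frac1n\log\Pr\{\|U_n-f_Q\|_1<\varepsilon\}\ge-D(Q\|P),\tag{1.2}$$

*where the distance is that of $L_1$. If moreover $K\ge0$, then at each continuity point $\varepsilon>0$ of the nondecreasing function $\Lambda$,*

$$\lim_n\frac1n\log\Pr\{\|U_n-f_g\|_1>\varepsilon\}=-\Lambda(\varepsilon).\tag{1.3}$$

**Theorem 2** *The following are equivalent:*

*a) $U_n$ satisfies the LDP in $L_1$;*

*b) (B) holds and every $\mathcal H_L$ is relatively compact in $L_1$;*

*c) (B) holds and $\sup_{h_n\le h\le h_n'}\|U_{n,h}-U_n\|_1$ is negligible whenever $h_n\le h_n'\to0$.*

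*In this case the rate function is $\mathcal I(\phi)=\inf\{D(Q\|P):f_Q=\phi\}$.*

So, for a consistent estimator, the LDP holds exactly when the choice of bandwidth is invisible on the exponential scale. Both conditions in b) become explicit under the assumption

(AN) $S=\mathbf R^k$, $P$ has a Lebesgue density, and $g$ is real analytic on an open set $\Omega$ with $P^m(\Omega)=1$.

Let $r_J$ be the $P^m$-essential infimum of the rank of $\partial g/\partial x_{J^c}$, with $r_{[m]}=0$, and set

$$\kappa=\min\Big\{\frac{d\,|J|}{d-r_J}:\ \emptyset\ne J\subset[m],\ r_J<d\Big\}.$$

**Definition 2** *The map $g$ has an additive factor if there are open balls $V_j\subset\mathbf R^k$ with $P(V_j)>0$ and $V=V_1\times\dots\times V_m\subset\Omega$, an open ball $W\supset g(V)$, and a nonconstant analytic $\psi:W\to\mathbf R$, such that for some functions $a_j$,*

$$\psi(g(x))=a_1(x_1)+\dots+a_m(x_m),\qquad x\in V.$$

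**Theorem 3** *Let $m\ge2$ and assume (AN) and (CD). Then $2\le\kappa\le m$, and (B) is equivalent to $n^\kappa h_n\to\infty$. The sequence $U_n$ satisfies the LDP in $L_1$ if and only if $n^\kappa h_n\to\infty$ and $g$ has no additive factor.*

**Examples** Let $P$ have any density on $\mathbf R^k$.

1. Sums $x_1+\dots+x_m$ have an additive factor. So do the $\ell_1$ and $\ell_\infty$ distances between two points, which are locally affine. For these the LDP fails for every bandwidth sequence.

2. Let $g=|x_1-x_2|$ be the Euclidean distance, with $k\ge2$. An additive factor would have vanishing mixed derivatives. Then $\psi(|z|)$ would be affine on an open set, and hence constant. So the LDP holds if and only if $n^2h_n\to\infty$.

3. Let $k=1$, $m\ge3$ and $g=\sum_j(x_j-\bar x)^2$. With an additive factor, the ratio $\partial_1g/\partial_2g=(x_1-\bar x)/(x_2-\bar x)$ could not depend on $x_3$, but it does. So the LDP holds if and only if $n^mh_n\to\infty$.

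The choice of $L_1$ is forced: under (AN) there is no such LDP in $L_p$ for any $p>1$ (see the remark ending Subsection 3.3).

Several ideas in the proofs are borrowed. Bound (1.1) is a mean field statement in the spirit of Chatterjee and Dembo (2016). To prove it we condition on the rare event, as in Csiszár (1984), and then on part of the sample, as in Raghavendra and Tan (2012) and Gavalakis and Kontoyiannis (2021). What makes this work under (B) alone is Proposition 1 below, whose proof uses a device related to the sampling of cut norms in Alon et al. (2003). Condition (B) resembles the resolvability conditions of Steinberg (1998).

Theorem 3 also needs a compensated compactness statement, Proposition 2. Its planar case goes back to Joly, Métivier and Rauch (1995). We prove the form we need in the Appendix, following the strategy of Christ (2020), and claim no novelty for that method.

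## 2 Main steps for proofs

Constants $C$ and $c>0$ may change from line to line. We write $|A|$ for cardinality or Lebesgue measure. We often use the standard change of measure bound: for sets $A_n\subset S^n$,

$$Q^n(A_n)\to1\quad\Longrightarrow\quad\liminf_n n^{-1}\log P^n(A_n)\ge-D(Q\|P).\tag{2.1}$$

### 2.1 Hoeffding decomposition and subsamples

**Lemma 1** *There is a constant $C=C(m)$ such that, for $m\le N\le n$ and $h>0$,*

$$E\|U_{N,h}-K_h*f_g\|_1\le C(n/N)^m\,E\|U_{n,h}-K_h*f_g\|_1 .$$

**Proof.** The Hoeffding decomposition reads

$$U_{n,h}-K_h*f_g=\sum_{s=1}^m|I_n^s|^{-1}S_{n,s},$$

where $S_{n,s}$ is the sum over $I_n^s$ of a canonical $L_1$-valued kernel that does not depend on $n$. Replace each $X_i$, independently with probability $1-\theta$, by a fresh copy, and take the conditional expectation given the original sample. This multiplies the $s$-th term by $\theta^s$ and does not increase the expected norm.

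Using $m$ distinct values of $\theta\in(0,1]$ and inverting a Vandermonde matrix, we get

$$|I_n^s|^{-1}E\|S_{n,s}\|_1\le C\,E\|U_{n,h}-K_h*f_g\|_1.$$

Since $S_{N,s}=E(S_{n,s}\mid X_1,\dots,X_N)$, we also have $E\|S_{N,s}\|_1\le E\|S_{n,s}\|_1$. The lemma follows. q.e.d.

### 2.2 A variance bound

Let $X_i^j$, $i\in\mathbf N$, $j\in[m]$, be i.i.d. with law $P$, and put $\mathbf X^{\rm dec}_{\mathbf i}=(X^1_{i_1},\dots,X^m_{i_m})$. A *multiplier* $u$ is a family of measurable functions $u_i^j:S\to[-1,1]$, and we write $u_{\mathbf i}=\prod_ju^j_{i_j}(X^j_{i_j})$.

For fixed $\eta\in(0,1)$, let $\xi_i$ be i.i.d. Bernoulli variables of mean $\eta$, independent of everything else. Set

$$c_{\mathbf i}=\eta^{-m}\xi_{i_1}\cdots\xi_{i_m}-1,\qquad H_n(x)=K_{h_n}(\cdot-g(x))\in L_1 .$$

**Lemma 2** *Assume (B). Then*

*i) $E_Q\|U_n-f_Q\|_1\to0$ when the sample is drawn from any $Q\ll P$;*

*ii) $\sup_uE\big\|n^{-m}\sum_{\mathbf i\in I_n^m}c_{\mathbf i}u_{\mathbf i}H_n(\mathbf X^{\rm dec}_{\mathbf i})\big\|_1\to0$.*

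**Proof.** Write $h=h_n$ and $q=dQ/dP$, with $Q=P$ in ii). Choose $\varepsilon_n\to0$ so slowly that the set where $p_{J,h}(x)\le\varepsilon_nn^{|J|}h$ for all $J\neq\emptyset$ has $P^m$-measure tending to one. Let $V_n$ be the part of this set where $|g(x)|\le M$ and $\max_jq(x_j)\le M$, with $M\ge1$. Then $\limsup_nQ^m(V_n^c)\to0$ as $M\to\infty$.

Replacing $K$ by a bounded, compactly supported $K'$, and $H_n$ by $H_n1_{V_n}$, changes the expected norms by at most $2\|K-K'\|_1+2\|K'\|_1Q^m(V_n^c)$. We may therefore make these replacements. The resulting sums vanish outside a fixed ball, so it is enough to bound their integrated variances.

Put

$$v_J(t)=E_Q\Big(E_Q\big[\,|K'_h(t-g(\mathbf X))|\,1_{V_n}(\mathbf X)\mid\mathbf X_J\big]\Big)^2.$$

For each $t$ only boundedly many cells contribute, and each cell contributes for $t$ in a set of measure at most $Ch$. Summing over the cells $\Delta$, we get for $J\ne\emptyset$

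$$\int v_J\,dt\le\frac Ch\,E_Q\sum_\Delta Q^m\big(V_n\cap\{g\in\Delta\}\mid\mathbf X_J\big)^2\le\frac{CM^m}h\,E_Q\big[1_{V_n}p_{J,h}\big]\le CM^m\varepsilon_nn^{|J|}.\tag{2.2}$$

In i), terms indexed by tuples with no common entry are independent. There are $O(n^{2m-s})$ pairs of tuples with exactly $s\ge1$ common entries. If these entries occupy the positions $J$ and $J'$, the covariance at $t$ is at most $v_J(t)+v_{J'}(t)$.

In ii), $Ec_{\mathbf i}c_{\mathbf j}$ vanishes when $\mathbf i$ and $\mathbf j$ have no common entry, and otherwise lies in $[0,\eta^{-m}]$. The expected product of the remaining factors is at most $v_J(t)$ in absolute value, where $J=\{r:i_r=j_r\}$. A given $J\ne\emptyset$ arises from at most $n^{2m-|J|}$ pairs. There are $O(n^{2m-1})$ overlapping pairs with $J=\emptyset$, and $v_\emptyset\le v_{\{1\}}$.

In both cases the variance at $t$ is at most $C\sum_{J\ne\emptyset}n^{-|J|}v_J(t)$, whose integral tends to zero by (2.2). The sum in ii) is centered, and in i) the bias $\|K_h*f_Q-f_Q\|_1$ tends to zero. q.e.d.

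### 2.3 A general proposition for superexponential bounds

We shall show that a decoupled U–statistic that is small in mean under every multiplier is negligible. We begin with order one.

**Lemma 3** *Let $F_i$ be measurable maps from $S$ to the unit ball of a separable Banach space, and put*

$$Z^*=\max_{\sigma\in\{\pm1\}^n}\Big\|\frac1n\sum_i\sigma_iF_i(X_i)\Big\|,\qquad\delta=\sup_{|u_i|\le1}E\Big\|\frac1n\sum_iu_i(X_i)F_i(X_i)\Big\|.$$

*Then $EZ^*\le3\delta$ and, for all $\lambda,\varepsilon>0$,*

$$\Pr\{Z^*>\varepsilon\}\le\exp(-n\lambda\varepsilon+ne^\lambda EZ^*).$$

**Proof.** We have $nZ^*=\sup_w\sum_i|w(F_i(X_i))|$, where $w$ runs over the dual unit ball. Taking $u_i=\operatorname{sign}w(F_i)$ shows that $\sum_iE|w(F_i(X_i))|\le n\delta$ for each $w$. Symmetrization and the contraction principle then give, with Rademacher variables $\epsilon_i$,

$$nEZ^*\le n\delta+2E\Big\|\sum_i\epsilon_iF_i(X_i)\Big\|\le3n\delta.$$

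A supremum $Y$ of sums of independent $[0,1]$-valued variables is self-bounding, and therefore $\log Ee^{\lambda Y}\le(e^\lambda-1)EY$ (Boucheron, Lugosi and Massart (2013), Theorem 6.12). Apply this to $Y=nZ^*$. q.e.d.

**Proposition 1** *For each $n$, let $F_{n,\mathbf i}$, $\mathbf i\in[n]^m$, be measurable maps from $S^m$ to the unit ball of a separable Banach space $\mathbf B_n$. Set*

$$Z_n(u)=\Big\|n^{-m}\sum_{\mathbf i\in[n]^m}u_{\mathbf i}F_{n,\mathbf i}(\mathbf X_{\mathbf i}^{\rm dec})\Big\|.$$

*If $\delta_n:=\sup_uEZ_n(u)\to0$, then $Z_n(1)$ is negligible.*

**Proof.** Lemma 3 is the case $m=1$, and we use induction on $m$. Let $E'$ integrate the first $m-1$ samples and $E''$ the last. For a multiplier $u'$ on the first $m-1$ samples and a vector $\sigma\in[-1,1]^n$ of constants, put

$$W_n(u')=E''\max_{\sigma\in\{\pm1\}^n}Z_n(u',\sigma).$$

This has the same form as $Z_n$, with order $m-1$ and with the space $L_1\big(P^n;\ell_\infty(\{\pm1\}^n;\mathbf B_n)\big)$. We claim that

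$$\sup_{u'}E'W_n(u')\le3l\delta_n+4\sqrt{m/l},\qquad1\le l\le n.\tag{2.3}$$

Split $[n]$ into $l$ blocks of size at most $2n/l$. Let $\Sigma_b$ consist of the vectors equal to $\pm1$ on block $b$ and to zero elsewhere. By the triangle inequality,

$$\max_{\sigma\in\{\pm1\}^n}Z_n(u',\sigma)\le\sum_{b=1}^l\max_{\sigma\in\Sigma_b}Z_n(u',\sigma).$$

Fix the last sample and $\sigma\in\Sigma_b$. Changing one of the other $(m-1)n$ variables changes $Z_n(u',\sigma)$ by at most $4/(ln)$. By the bounded differences inequality, $Z_n(u',\sigma)$ is sub-Gaussian with variance factor $4m/(l^2n)$. Since $\log|\Sigma_b|\le2n/l$,

$$E'\max_{\sigma\in\Sigma_b}Z_n(u',\sigma)\le\max_{\sigma\in\Sigma_b}E'Z_n(u',\sigma)+4\sqrt m\,l^{-3/2}.$$

By convexity, the maximum on the right is at most the maximum over $\{\pm1\}^n$. Lemma 3, in the space $L_1(P^{(m-1)n};\mathbf B_n)$, bounds its $E''$-expectation by $3\delta_n$. Summing over $b$ proves (2.3).

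Letting $n\to\infty$ and then $l\to\infty$ in (2.3), we see that the induction hypothesis applies. Thus $W_n(1)$ is negligible. Lemma 3, applied conditionally on the first $m-1$ samples, gives

$$\Pr\{Z_n(1)>\varepsilon\}\le\Pr\{W_n(1)>e^{-\lambda}\}+e^{-n(\lambda\varepsilon-1)}.$$

Since $\lambda$ is arbitrary, $Z_n(1)$ is negligible. q.e.d.

### 2.4 In summary

With $E_\xi$ denoting integration over the $\xi_i$ only, define

$$R_n=E_\xi\Big\|\frac1{|I_n^m|}\sum_{\mathbf i\in I_n^m}c_{\mathbf i}H_n(\mathbf X_{\mathbf i})\Big\|_1 .$$

Given the data, this is the mean error made in recomputing $U_n$ from a random fraction $\eta$ of the sample.

**Corollary 1** *Under (B), $R_n$ is negligible for each $\eta\in(0,1)$.*

**Proof.** Regard $c_{\mathbf i}H_n$ as a kernel with values in the space of integrable $L_1$-valued functions of $(\xi_1,\dots,\xi_n)$. Its norm is at most $2\|K\|_1$. By Lemma 2 ii) and Proposition 1, the decoupled version of $R_n$ is negligible.

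Now use the decoupling inequality of de la Peña and Montgomery-Smith (de la Peña and Giné (1999), Theorem 3.4.1). For arbitrary kernels $F_{\mathbf i}$ with values in a separable Banach space, it states that

$$\Pr\Big\{\Big\|\sum_{I_n^m}F_{\mathbf i}(\mathbf X_{\mathbf i})\Big\|>t\Big\}\le C\Pr\Big\{C\Big\|\sum_{I_n^m}F_{\mathbf i}(\mathbf X^{\rm dec}_{\mathbf i})\Big\|>t\Big\},$$

where $C$ depends only on $m$. q.e.d.

## 3 Proof of main results

### 3.1 Proof of Theorem 1

#### 3.1.1 Consistency implies (B)

Assume a). Since $\|U_n\|_1\le\|K\|_1$, the convergence also holds in mean. Suppose that (B) fails. Then there are $J\ne\emptyset$ and $\delta>0$ such that, along a subsequence and with $h=h_n$,

$$\Pr\{p_{J,h}(\mathbf X)\ge\delta n^{|J|}h\}\ge\delta.$$

Let $N=\lfloor\eta n\rfloor$, and let $\mu$ be the empirical distribution of the values $g(\mathbf X_{\mathbf i})$, $\mathbf i\in I_N^m$. Then $K_h*\mu=U_{N,h}$, and Lemma 1 gives $E\|K_h*\mu-f_g\|_1\to0$ for each fixed $\eta$.

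Call a cell *heavy* for $x_J$ if its conditional probability given $\mathbf X_J=x_J$ is at least $\delta n^{|J|}h$. Each $x_J$ has at most $1/(\delta n^{|J|}h)$ heavy cells. Let $\Gamma$ be the union of the cells that are heavy for some $|J|$-tuple drawn from $X_1,\dots,X_N$. Then $|\Gamma|\le\eta/\delta$ and $E\mu(\Gamma)\ge\delta$.

The function

$$\varphi=\Big(1-\frac{\operatorname{dist}(\cdot,\Gamma)}{Rh^{1/d}}\Big)_+$$

equals one on $\Gamma$ and vanishes outside a set of measure $(2R+1)^d\eta/\delta$. Its Lipschitz constant is at most $1/(Rh^{1/d})$. Hence

$$\delta\le E\int\varphi\,d\mu\le\int|K(s)|\Big(1\wedge\frac{|s|}R\Big)ds+E\|K_h*\mu-f_g\|_1+\sup_{|A|\le(2R+1)^d\eta/\delta}\int_Af_g .$$

Choosing first $R$ large, then $\eta$ small, and then $n$ large gives a contradiction.

#### 3.1.2 The upper bound

Assume (B), and suppose that (1.1) fails. Let $A_n$ be the event in (1.1). For some $0<L'<L$ we have $P^n(A_n)\ge e^{-L'n}$ along a subsequence, to which we restrict ourselves. Fix $L''\in(L',L)$, and choose $\eta\in(0,1/4)$ with

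$$\frac{L'}{1-4\eta}\le L'',\qquad6m\eta\|K\|_1<\varepsilon\Big(1-\frac{L''}L\Big).\tag{3.1}$$

The law $\nu=P^n(\cdot\mid A_n)$ is exchangeable, and $d\nu/dP^n\le e^{L'n}$. Since $R_n$ is bounded and negligible, $E_\nu R_n\to0$. Let $\mathcal F_\ell=\sigma(X_1,\dots,X_\ell)$.

*A small part of the sample determines $U_n$.* Recall that

$$E_\nu R_n=E_\xi E_\nu\Big\|U_n-\frac{\eta^{-m}}{|I_n^m|}\sum_{\mathbf i\in I_n^m}\xi_{i_1}\cdots\xi_{i_m}H_n(\mathbf X_{\mathbf i})\Big\|_1 .$$

By exchangeability the inner expectation depends only on $\sum\xi_i$, which is at most $2\eta n$ with probability at least $1/2$. So there is an $\mathcal F_{\lfloor2\eta n\rfloor}$-measurable $Y$ with $E_\nu\|U_n-Y\|_1\le2E_\nu R_n$. Consequently, for all $\ell\ge2\eta n$,

$$E_\nu\|U_n-E_\nu(U_n\mid\mathcal F_\ell)\|_1\le4E_\nu R_n\to0.\tag{3.2}$$

*Given that part, the other observations are nearly independent.* Let $Q_\ell$ be the conditional law of $X_{\ell+1}$ given $\mathcal F_\ell$ under $\nu$, and put $a_\ell=E_\nu D(Q_\ell\|P)$. The chain rule gives

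$$\sum_{\ell<n}a_\ell=D(\nu\|P^n)\le L'n.$$

By exchangeability, $Q_\ell$ is the conditional law given $\mathcal F_\ell$ of every later observation. Hence $E_\nu D(Q_{\ell+j}\|Q_\ell)=a_{\ell+j}-a_\ell$, and $a_\ell$ is nondecreasing. It follows that $a_\ell\le L'n/(n-\ell)\le L''$ for $\ell\le4\eta n$. We can therefore choose $\ell\in[2\eta n,3\eta n]$ with $a_{\ell+m}-a_\ell=O(1/n)$.

Let $\widetilde Q_\ell$ be the conditional law of $(X_{\ell+1},\dots,X_{\ell+m})$ given $\mathcal F_\ell$. Then

$$E_\nu D(\widetilde Q_\ell\|Q_\ell^m)=\sum_{j=0}^{m-1}(a_{\ell+j}-a_\ell)\to0.\tag{3.3}$$

*Conclusion.* All but a fraction $3m\eta$ of the tuples $\mathbf i$ avoid $[\ell]$. For these,

$$E_\nu\big(H_n(\mathbf X_{\mathbf i})\mid\mathcal F_\ell\big)=\int H_n\,d\widetilde Q_\ell.$$

Also $\int H_n\,dQ_\ell^m=K_{h_n}*f_{Q_\ell}$. Thus (3.2), (3.3) and Pinsker's inequality give

$$E_\nu\|U_n-K_{h_n}*f_{Q_\ell}\|_1\le6m\eta\|K\|_1+o(1).$$

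On the other hand, by Markov's inequality, $D(Q_\ell\|P)\le L$ with $\nu$-probability at least $1-L''/L$. When this happens the norm on the left exceeds $\varepsilon$, because $\nu(A_n)=1$. This contradicts (3.1) and proves (1.1).

#### 3.1.3 Completion of the proof of Theorem 1

Under (B), the bound (1.2) follows from Lemma 2 i) and (2.1). Pinsker's inequality gives $\|\phi-f_g\|_1\le\sqrt{2mL}$ for $\phi\in\mathcal H_L$, so (1.1) with $L$ small implies b). Clearly b) implies a).

Let $K\ge0$, $\varepsilon'<\varepsilon$ and $L<\Lambda(\varepsilon')$. Then, uniformly in $\phi\in\mathcal H_L$,

$$\|K_{h_n}*\phi-f_g\|_1\le\varepsilon'+o(1).$$

By (1.1), the upper limit in (1.3) is at most $-\Lambda(\varepsilon-)$. By (1.2), the lower limit is at least $-\Lambda(\varepsilon)$. q.e.d.

### 3.2 Proof of Theorem 2

The densities $dQ^m/dP^m$ with $D(Q\|P)\le L$ are uniformly integrable, since $D(Q^m\|P^m)\le mL$. So $\mathcal H_L$ is tight. Moreover, any sequence of such laws has a subsequence whose densities converge weakly in $L_1(P)$ to that of a law $Q$, with $D(Q\|P)$ at most the lower limit of the entropies. The $m$-th powers converge to $Q^m$ on rectangles, and hence, by uniform integrability, on all measurable sets. It follows that $\mathcal H_L$ is closed and equals $\{\mathcal I\le L\}$, where $\mathcal I$ is the function in the statement.

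*b) implies a).* By compactness,

$$\sup_{\phi\in\mathcal H_L}\|K_h*\phi-\phi\|_1\to0\quad\text{as }h\to0.\tag{3.4}$$

A closed set on which $\mathcal I>L$ is at positive distance from $\mathcal H_L$. So (1.1) gives the upper bound of the LDP, and (1.2) gives the lower bound.

*a) implies b).* Let $\mathcal C_L$ be the compact level sets of the given rate function. By the Borel–Cantelli lemma, $\operatorname{dist}(U_n,\mathcal C_1)\to0$ a.s., so $\{U_n\}$ is a.s. relatively compact. By the strong law for U–statistics, $\int\varphi U_n\to\int\varphi f_g$ a.s. for every continuous $\varphi$ with compact support. Hence $U_n\to f_g$ in $L_1$ a.s., and (B) holds by Theorem 1. Comparing (1.2) with the upper bound of the LDP on small closed balls shows that $\mathcal H_L\subset\mathcal C_L$.

*b) implies c).* Fix $\varepsilon$ and $L$. Choose $\tau>0$ such that $\|K-K*K_{\tau'}\|_1\le\varepsilon$ for all $\tau'\le\tau$. By scaling,

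$$\|U_{n,h}-K_h*U_{n,\tau h_n}\|_1\le\varepsilon\qquad\text{for all }h\ge h_n.$$

Apply (1.1) with the kernel $K_\tau$, and use (3.4). Outside an event of probability at most $e^{-Ln+o(n)}$, some $\phi\in\mathcal H_L$ is within $2\varepsilon$ of $U_{n,\tau h_n}$. Then all the $U_{n,h}$ with $h_n\le h\le h_n'$ are within $\varepsilon+2\varepsilon\|K\|_1+o(1)$ of this same $\phi$.

*c) implies b).* For each $\delta>0$, the set $K_\delta*\mathcal H_L$ is relatively compact, by tightness and the Kolmogorov–Riesz criterion. Suppose that $\mathcal H_L$ is not. Then there is $\varepsilon>0$ such that, for every $\delta$, some $Q$ with $D(Q\|P)\le L$ has $\|K_\delta*f_Q-f_Q\|_1>2\varepsilon$.

Under this $Q$ we have $U_n\to f_Q$ and $U_{n,\delta}\to K_\delta*f_Q$ in probability. By (2.1),

$$\Pr\{\|U_{n,\delta}-U_n\|_1>\varepsilon\}\ge e^{-(L+1)n}\qquad\text{for }n\ge n(\delta).$$

Letting $h_n'=\delta$ tend to zero slowly enough contradicts c). q.e.d.

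### 3.3 Proof of Theorem 3

#### 3.3.1 The bandwidth condition

For $V\subset S^m$, define $p^V_{J,h}$ like $p_{J,h}$, requiring in addition that the redrawn point lie in $V$. Then

$$\Pr\{p_{J,h}(\mathbf X)>2p^V_{J,h}(\mathbf X)\}\le2P^m(V^c).\tag{3.5}$$

Indeed, given $\mathbf X_J$, this event is the union of the cells that receive more than half of their mass from $V^c$.

Under (CD), take $V=\{f_i(g(x),x_i)\le M\}$, for which $p^V_{\{i\},h}\le Mh$. By (3.5), $p_{\{i\},h}(\mathbf X)=O_P(h)$. Since $p_{J,h}\le1$, this shows that (CD) and $n^2h_n\to\infty$ imply (B).

Now assume (AN). By a *box* we mean a product of $m$ open balls of $\mathbf R^k$. Let $\Omega_0$ be the set of points of $\Omega\cap\operatorname{supp}P^m$ near which all the matrices $\partial g/\partial x_{J^c}$ have constant rank. By analyticity, $P^m(\Omega_0)=1$.

Fix $J$ and a point of $\Omega_0$ at which the rank is $r$, so that $r\ge r_J$. Replacing $r$ suitable scalar coordinates of $x_{J^c}$ by $r$ components $y$ of $g$ gives local coordinates $(x_J,y,z)$ in which $g$ does not depend on $z$. Hence, in a small box $V$ around the point, and uniformly in $x_J$ and $h\le1$:

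- the set of $x_{J^c}$ that $g(x_J,\cdot)$ sends into a given cell has Lebesgue measure at most $Ch^{r/d}$;
- the image of $g(x_J,\cdot)$ meets at most $Ch^{-r/d}$ cells.

Apply (3.5) to a finite union of such boxes, intersected with the set where the density of $P$ is at most $M$ at every coordinate. The first property yields $p_{J,h}(\mathbf X)=O_P(h^{r_J/d})$. For a box with $r=r_J$, the second yields

$$\Pr\{\mathbf X\in V,\ p_{J,h}(\mathbf X)<\delta h^{r_J/d}\}\le C\delta,$$

which is less than $P^m(V)/2$ for small $\delta$. So (B) holds if and only if $n^{|J|}h_n^{1-r_J/d}\to\infty$ for all $J\ne\emptyset$, that is, if and only if $n^\kappa h_n\to\infty$.

If $J=\{i\}$ and $r<d$, the images above are Lebesgue null but have positive conditional probability, contrary to (CD). Thus

$$\operatorname{rank}\ \partial g/\partial x_{[m]\setminus\{i\}}=d\quad\text{near every point of }\Omega_0,\quad i\in[m].\tag{3.6}$$

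In particular $\kappa\ge2$, and the choice $J=[m]$ gives $\kappa\le m$.

#### 3.3.2 An additive factor prevents compactness

Suppose that $\mathcal H_L$ is relatively compact for some $L>0$. For bounded functions $u_j$, let $T(u_1,\dots,u_m)\in L_1$ be the density of the image under $g$ of $\prod_ju_j(x_j)\,dP^m$. Let $T^{\rm sym}$ be the sum of $T$ over all permutations of its arguments. For real $|u_j|\le1$, polarization gives

$$T^{\rm sym}(u)=\theta^{-m}\sum_{J\subset[m]}(-1)^{m-|J|}T(q_J,\dots,q_J),\qquad q_J=1+\theta\sum_{j\in J}u_j.$$

For a small fixed $\theta$, each $T(q_J,\dots,q_J)$ is a bounded multiple of an element of $\mathcal H_L$. Hence $T^{\rm sym}$ maps uniformly bounded families, real or complex, to relatively compact sets.

Given an additive factor, take $u_j=1_{V_j}e^{i\lambda a_j}$ and $w_\lambda=1_We^{-i\lambda\psi}$. Since $\nabla\psi\ne0$ a.e., the Riemann–Lebesgue lemma shows that $w_\lambda\to0$ weak* in $L_\infty$ as $\lambda\to\infty$. This convergence is uniform on compact subsets of $L_1$, so $\int w_\lambda T^{\rm sym}(u)\to0$.

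However, with $x_\pi$ denoting the permuted vector,

$$\int w_\lambda T^{\rm sym}(u)=\sum_\pi\int_V1_W(g(x_\pi))\exp\Big\{i\lambda\Big(\sum_ja_j(x_j)-\psi(g(x_\pi))\Big)\Big\}\,dP^m(x).$$

This is the Fourier transform at $\lambda$ of a finite positive measure on $\mathbf R$. The identity permutation gives that measure an atom at zero of mass at least $P^m(V)>0$. The Cesàro means of the transform converge to the mass of the atom, a contradiction.

By Theorem 2, the proof of Theorem 3 is completed by the following result, which is proved in the Appendix.

**Proposition 2** *Let $m\ge2$ and assume (AN) and (CD). If $g$ has no additive factor, then every $\mathcal H_L$ is relatively compact in $L_1$.*

q.e.d.

**Remark** Assume (AN) and let $1<p\le\infty$. Choose $x^0\in\Omega$ such that $P(B(x^0_j,r))\ge cr^k$ for all $j$ and all small $r$. With $\theta=(\log r)^{-2}$, put

$$Q=(1-\theta)P+\frac\theta m\sum_jP\big(\cdot\mid B(x_j^0,r)\big).$$

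By convexity, $D(Q\|P)\to0$ as $r\to0$. Since $f_Q$ gives mass at least $(\theta/m)^m$ to a ball of radius $Cr$, we have $\|f_Q\|_p\to\infty$. Under $Q$, the estimator $U_n$ converges a.s. to $f_Q$ against continuous functions with compact support. Hence, by duality and (2.1),

$$n^{-1}\log\Pr\{\|U_n\|_p>M\}\to0\qquad\text{for every }M.$$

This rules out an LDP in $L_p$ in the sense of Definition 1.

### 3.4 Appendix: Proof of Proposition 2

Write $A_j=\partial g/\partial x_j$ and $A=(A_1,\dots,A_m)$. Let $A_{-i}$ be $A$ with the block $A_i$ removed. By (3.6), $A_{-i}$ is surjective near $\Omega_0$.

*Step 1: Localization.* Fix $x^0\in\Omega_0$. Choose neighborhoods $V\Subset O\subset V'$ of $x^0$ as follows. The sets $V$ and $V'$ are boxes, and (3.6) holds on $V'$. The map $\Phi=(g,z)$ is an analytic chart from $O$ onto a product $W\times Z$ of open balls.

By (3.6), there is $c_0>0$ such that, for every $\zeta\in\mathbf R^d$, at least two indices $j$ satisfy $|A_j(x^0)^T\zeta|\ge3c_0|\zeta|$. Shrink $V$ so that $\|A(x)-A(x^0)\|\le c_0$ on $V$.

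For $\rho\in C_c^\infty(V)$, let $T_\rho F$ be the density of the image of $\rho F\,dx$ under $g$. Computing in the chart shows that $T_\rho$ is bounded on $L_2$ and on $L_\infty$, and that $T_\rho F$ is supported in $W$. It suffices to prove that

$$\big\{T_\rho F:\ F=u_1\otimes\dots\otimes u_m,\ u_j\text{ real},\ |u_j|\le1_{V_j}\big\}\ \text{ is relatively compact in }L_2.\tag{3.7}$$

Indeed, by uniform integrability, and with an $L_1$ error that is uniformly small over $\mathcal H_L$, we may truncate the Lebesgue density of $Q$ at a fixed height and use a finite partition of unity on a compact subset of $\Omega_0$.

*Step 2: Reduction to one frequency scale.* Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to one on $1\le|\zeta|\le2$ and supported in $1/2\le|\zeta|\le4$. Let $\Delta_s$ be the Fourier multiplier $\chi(2^{-s}\zeta)$. We claim that, uniformly over the functions $F$ in (3.7),

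$$\sum_{s\ge1}\|\Delta_sT_\rho F\|_2\le C.\tag{3.8}$$

Let $\mathcal R_s$ be the set of $\omega\in\mathbf R^{mk}$ such that $|\omega-A(x^0)^T\zeta|\le2c_0|\zeta|$ for some $\zeta$ with $2^{s-1}\le|\zeta|\le2^{s+2}$. Define $F_s$ by $\widehat F_s=\widehat F1_{\mathcal R_s}$.

If $\omega\notin\mathcal R_s$ and $\zeta$ lies in this annulus, the phase $\omega\cdot x-\zeta\cdot g(x)$ has gradient of length at least $c(|\omega|+|\zeta|)$ on $V$. Its higher derivatives are $O(|\zeta|)$. Repeated integration by parts gives

$$\|\Delta_sT_\rho(F-F_s)\|_2\le C2^{-s}.$$

If $\omega\in\mathcal R_s$, two of its blocks $\omega_j$ have length between $c2^s$ and $C2^s$. Let $b_{j,s}$ be the $L_2$ norm of $\widehat u_j$ on this shell. Then

$$\|\Delta_sT_\rho F_s\|_2\le C\|F_s\|_2\le C\sum_{i\ne j}b_{i,s}b_{j,s}.$$

Since $\sum_sb_{j,s}^2\le C$, the Cauchy–Schwarz inequality proves (3.8).

Suppose that (3.7) fails. By the Kolmogorov–Riesz criterion, the Fourier tails of the $T_\rho F$ are then not uniformly small in $L_2$. By (3.8), along a sequence $s\to\infty$ there are functions $F$, depending on $s$, with $\|\Delta_sT_\rho F\|_2\ge c$. The real function $w=\Delta_s^2T_\rho F$ satisfies

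$$\int\rho F\,(w\circ g)\,dx\ge c,\qquad\|w\|_\infty\le C,\qquad\|\nabla w\|_\infty\le C2^s.$$

From now on, constants do not depend on $s$, and we pass to subsequences freely.

*Step 3: An approximate relation between frequencies.* Put $r=2^{-2s/3}$ and $\tau=2^sr\to\infty$. Substitute $x+ry$ for $x$, average over $y\in[0,1]^{mk}$, and linearize $g$. The error is $O(r+2^sr^2)=o(1)$. So the bounded function

$$B(x)=\int_{[0,1]^{mk}}F(x+ry)\,w\big(g(x)+rA(x)y\big)\,dy$$

satisfies $|B|\ge c$ on a set $E\subset V$ with $|E|\ge c$.

Let $\vartheta\in C_c^\infty(\mathbf R^d)$ equal one on all the sets $A(x)[0,1]^{mk}$, $x\in V$. Put

$$w_t(v)=\vartheta(v)w(t+rv),\qquad u_{j,x_j}(y)=1_{[0,1]^k}(y)\,u_j(x_j+ry).$$

By Plancherel's theorem,

$$B(x)=(2\pi)^{-d}\int\widehat w_{g(x)}(\zeta)\prod_j\overline{\widehat u_{j,x_j}(A_j(x)^T\zeta)}\,d\zeta .$$

The first factor is bounded in $L_2(d\zeta)$. So is the product of any $m-1$ of the others, since it is the Fourier transform of the image of a bounded function on a cube under the surjection $A_{-i}(x)$.

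Hence the $\zeta$ for which one of these $m$ factors is at most $\varepsilon$ in modulus contribute $O(\varepsilon)$. The remaining $\zeta$ form a set of measure at most $C(\varepsilon)$, and all $m$ factors are bounded by one. It follows that for each $x\in E$ there is $\zeta$ with

$$|\widehat w_{g(x)}(\zeta)|>c,\qquad|\widehat u_{j,x_j}(A_j(x)^T\zeta)|>c\quad(j\in[m]).\tag{3.9}$$

The bounded function $w(t+r\,\cdot)$ has its spectrum in $\tau/2\le|\zeta|\le4\tau$, and $\vartheta$ is smooth. So $\widehat w_t\to0$ uniformly outside $\tau/4\le|\zeta|\le5\tau$, and the $\zeta$ in (3.9) lies in this annulus for large $s$.

The functions $\widehat w_t$ and $\widehat u_{j,x_j}$ are uniformly Lipschitz and uniformly bounded in $L_2$. Each therefore exceeds $c$ in modulus on a bounded number of unit lattice cubes. List the corners of these cubes in a fixed order. The lists are measurable functions of $t$ and of $x_j$, respectively.

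By the pigeonhole principle, one choice of positions in the $m+1$ lists serves for a fixed proportion of $E$. Dividing the chosen corners by $\tau$, we obtain measurable functions $\gamma^s(t)$ and $\alpha_j^s(x_j)$, and sets $E_s\subset V$ with $|E_s|\ge c$, such that uniformly on $E_s$,

$$\alpha^s_j(x_j)=A_j(x)^T\gamma^s(g(x))+o(1),\qquad\tfrac15\le|\gamma^s(g(x))|\le6.\tag{3.10}$$

*Step 4: An exact relation.* We use the following fact. If a set $E$ has measure $c$ in a product of two probability spaces, then for some $z^*$ the set $\{(y,z)\in E:(y,z^*)\in E\}$ has measure at least $c^2$. To see this, average over $z^*$ and apply the Cauchy–Schwarz inequality.

By (3.10), on $E_s$ we have

$$\alpha_i^s(x_i)=M_i(x)\,\alpha^s_{-i}(x_{-i})+o(1),\qquad M_i=A_i^T(A_{-i}A_{-i}^T)^{-1}A_{-i}.$$

Apply the fact with $y=x_i$ and $z=x_{-i}$. Along a subsequence, the frozen points converge to some $z^*$, and the bounded values of $\alpha^s_{-i}$ at these points converge to some $b$. After shrinking $E_s$, while keeping $|E_s|\ge c$, we get $\alpha_i^s(x_i)=\alpha_i(x_i)+o(1)$ on $E_s$. Here $\alpha_i=M_i(\cdot,z^*)b$ is analytic on $V_i'$.

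Do this for $i=1,\dots,m$ in turn, and put $\alpha(x)=(\alpha_j(x_j))_j$. Then $\gamma^s\circ g=G+o(1)$ on $E_s$, where $G=(AA^T)^{-1}A\alpha$ is analytic on $V'$. Apply the fact once more, in the coordinates $\Phi=(g,z)$. After a last shrinking, $\gamma^s\circ g=\gamma\circ g+o(1)$ on $E_s$, where $\gamma=G(\Phi^{-1}(\cdot,z^{**}))$ for some $z^{**}\in Z$. This $\gamma$ is analytic on $W$, and by (3.10) it is not identically zero.

The analytic function $\alpha-A^T(\gamma\circ g)$ is $o(1)$ on sets of measure at least $c$. It therefore vanishes on a set of positive measure, and so on all of $V$. In the language of 1-forms,

$$g^*\gamma=\alpha_1(x_1)+\dots+\alpha_m(x_m).$$

Taking exterior derivatives, the right side has no mixed terms. Hence $d\gamma(A_iv,A_jv')=0$ for all $v,v'\in\mathbf R^k$ and $i\ne j$. Since $A_{-i}$ is surjective, $d\gamma(A_iv,\cdot)=0$ for every $i$. Since $A$ is surjective, $d\gamma=0$ on the open set $g(V)$, and by analyticity on $W$.

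Thus $\gamma=d\psi$ for a nonconstant analytic $\psi$ on $W$. The gradient of $\psi\circ g$ in $x_j$ depends on $x_j$ alone, so $\psi\circ g$ is a sum of functions of single variables on $V$. As $x^0\in\operatorname{supp}P^m$, we have $P(V_j)>0$ for all $j$. So $g$ has an additive factor, contrary to the hypothesis. This proves (3.7). q.e.d.
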